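# Real-Time Power Balancing with Large Distributed Storage: The Cost of Finite Capacity up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aggregator that clears a random power imbalance with $N$ heterogeneous storage units must keep each battery within its energy limits and its long-term degradation budget. Lyapunov optimization bounds the loss due to the energy limits by a quantity inversely proportional to the smallest capacity. We determine the true loss for large batteries, up to an absolute constant. We assume i.i.d. system states, strongly convex costs, binding degradation budgets and a nondegenerate dual optimum, and we multiply all capacities of a fixed fleet by $\kappa\to\infty$. The cost in excess of unlimited storage is asymptotically at least $\Gamma/\kappa^2$ for every real-time policy and at least $\Gamma/(4\kappa^2)$ for every clairvoyant schedule, where $\Gamma$ is the value of an explicit concave program in $N$ variables. An explicit real-time algorithm, which uses the system statistics and clears each slot with one price, has excess cost asymptotically at most $91\Gamma/\kappa^2$. These constants depend neither on $N$ nor on the parameters of the units. Hence, for large $\kappa$, twenty times the energy capacity outperforms perfect foresight at unchanged power ratings and degradation budgets. Regenerative states, including finite Markov chains, are covered with a larger absolute constant.

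## I. INTRODUCTION

Distributed storage (DS) units can absorb the second-to-second mismatch between generation and load. A useful service needs many units, and they differ in size, efficiency, power rating and tolerance of wear. An aggregator must therefore divide each imbalance among them without knowing what comes next.

Sun, Dong and Liang [1] formulated this task as a long-term stochastic program with all of these features. They gave a distributed Lyapunov algorithm whose cost is within $O(1/V)$ of optimal, where $V$ is limited by the smallest battery. This shows that energy limits eventually cease to matter, but it leaves three questions open.

- What does finite capacity really cost a given fleet? The smallest capacity is too pessimistic a measure, and the total capacity ignores the different roles of the units.
- Can that cost be approached without solving an $N$-dimensional dynamic program?
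- How much of it is due to the lack of foresight?

We answer these questions up to absolute constants when the batteries are large. We keep the model of [1] and assume in addition that all degradation budgets bind and that the dual of the time-average relaxation has a nondegenerate maximum. Let $f^\infty$ be the optimal cost with unlimited storage. After all capacities are multiplied by $\kappa$, let $f^{\rm cl}$, $f^{\rm rt}$ and $f^{\rm alg}$ be the costs of the best clairvoyant schedule, the best real-time policy and our algorithm. For i.i.d. states and a fixed fleet, as $\kappa\to\infty$,

$$
\frac{\Gamma-o(1)}{4\kappa^2}\le f^{\rm cl}-f^\infty,\qquad
\frac{\Gamma-o(1)}{\kappa^2}\le f^{\rm rt}-f^\infty\le f^{\rm alg}-f^\infty\le\frac{91\,\Gamma+o(1)}{\kappa^2}.
$$

The number $\Gamma$ is computed from the capacities and two $N\times N$ matrices. The algorithm needs these matrices and the optimal multipliers, so unlike that of [1] it is not statistics-free.

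The exponent $2$ is familiar from single buffers. The main contribution is that the constants are uniform over all fleets. The number $\Gamma$ is the value of a linear-quadratic (LQ) problem that limits only the *variance* of each energy state. Enforcing $N$ *hard* limits instead can cost a factor of order $\log N$ in general, as we show in Section V. Power balancing avoids this loss because one price clears each slot, which makes the units substitutes for one another. The explicit constant $91$ uses a second feature of [1]: all units move in the direction of the imbalance.

Section II reviews related work, and Section III states the problem. Section IV defines $\Gamma$, and Section V constructs a Lyapunov function. Section VI gives the algorithm and the main theorems. Section VII works out an example, and Section VIII concludes. Proofs are in the appendices.

**Notation:** $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\preceq$ is the semidefinite order. For a positive definite matrix $H$, we write $|v|_*^2=v^TH^{-1}v$.

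## II. RELATED WORKS

### A. Optimality Gaps in Real-Time Storage Control

The shifted virtual queue of [2], built on the framework of [3], gives a gap inversely proportional to capacity. It underlies [1] and its extension to phase balancing [4]. Recent treatments of fleets use reinforcement learning [5], or give realizability conditions when all units have the same power-to-energy ratio [6].

An inverse-square law for buffers appears in the energy-delay lower bound of Berry and Gallager [7]. It is attained up to logarithms for multiuser downlinks in [8] and for one battery in [9]. For one Brownian buffer, Lifshits and Setterqvist [10] found the optimal adaptive control and compared it with the clairvoyant taut string. In several dimensions, such problems lead to state-constrained Bellman equations [11]. Related high-dimensional drift control problems are currently solved numerically, for example with neural networks [12].

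### B. Linear-Quadratic Surrogates and the Value of Foresight

The closest work is that of Kanoria, Montanari, Tse and Zhang [13]. They replaced the hard limits of a storage network by quadratic penalties. For a shortfall criterion on homogeneous one- and two-dimensional grids, they showed that the resulting controllers are optimal up to logarithmic factors, including factors in the exponent. We borrow the idea of an LQ surrogate, but our controller is nonlinear and our guarantee covers heterogeneous fleets. Our lower bounds use quadratic test functions as in [14] and information relaxation as in [15].

Foresight has been studied for worst-case signals in [16], [17], and for a single trading store with i.i.d. prices in [18]. We know of no earlier comparison of real-time, clairvoyant and variance-constrained storage control whose constants are independent of the number of coupled units.

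## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Aggregator-DS System

In slot $t$ the aggregator observes a state $A_t$, which includes a bounded imbalance $g_t$ and a bounded electricity price $p_t$. Unit $i$ charges an amount $x_{i,t}$ if $g_t>0$ and discharges $x_{i,t}$ otherwise, subject to

$$
0\le x_{i,t}\le r_i,\qquad \sum_i x_{i,t}\le |g_t|. \tag{1}
$$

The rating $r_i$ may be a bounded function of $A_t$, with $r_i=0$ describing a temporarily disconnected unit.

Let $e_i(A_t)=\eta_{i,c}>0$ in a surplus and $e_i(A_t)=-\eta_{i,d}<0$ in a deficit. The energy state, measured from the middle of the permitted range, starts at zero and satisfies

$$
s_{i,t+1}=s_{i,t}+b_{i,t},\qquad b_{i,t}=e_i(A_t)x_{i,t},\qquad |s_{i,t}|\le\kappa S_i . \tag{2}
$$

Here $S_i>0$ is fixed and $\kappa$ is the capacity scale.

An external source clears the remainder, and the system cost is

$$
w_t=\sum_i p_i(A_t)x_{i,t}+C\Big(|g_t|-\sum_i x_{i,t}\Big),
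$$

where $p_i=-p_t$ in a surplus and $p_i=\eta_{i,d}p_t$ in a deficit. Unit $i$ has a degradation function $D_i$ and a budget $l_i$, and we put $d_{i,t}=D_i(x_{i,t})-l_i$. The functions $C$ and $D_i$ may differ between surplus and deficit. We assume the following.

**C1:** $C$ and the $D_i$ vanish at zero. They are continuously differentiable and strongly convex on their closed intervals of definition, and twice continuously differentiable inside.

**C2:** The slots are divided into consecutive i.i.d. *frames*, whose starts can be recognized in real time. The frame length $L$ has mean $\bar L$ and a finite exponential moment.

For i.i.d. states, each slot is a frame. For a finite irreducible Markov chain, frames begin at visits to a fixed state. We write $\mathbb E\phi(A)$ for the expected sum of $\phi(A_t)$ over a frame, divided by $\bar L$.

### B. Problem Statement

The problem of [1] is

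$$
\textbf{P1:}\quad\min\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E w_t\quad
\text{s.t. (1), (2), and }\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E d_{i,t}\le0\ \ \forall i .
$$

Its value over real-time policies is $f^{\rm rt}(\kappa)$. Its value when decisions may depend on the entire sequence $(A_t)$ is $f^{\rm cl}(\kappa)$. Clearly $f^{\rm cl}\le f^{\rm rt}$.

## IV. REDUCTION TO A STATIC PROGRAM

### A. Problem Relaxation

As in [1], replace the energy limits by the requirement that each $b_{i,t}$ average to zero. For multipliers $z=(\theta,J)$ with $J\ge0$, define

$$
\ell(z;A)=\min_{x\text{ satisfying }(1)}\{w+\theta\cdot b+J\cdot d\},\qquad \Lambda(z)=\mathbb E\,\ell(z;A). \tag{3}
$$

When $J$ is bounded away from zero, strong convexity makes the minimizer unique and Lipschitz in $z$, uniformly in $A$. Its increments $(b,d)$ equal $\nabla_z\ell$.

**C3:** $\Lambda$ has a maximizer $z^*=(\theta^*,J^*)$ with every $J_i^*>0$. The gradient $\nabla\Lambda$ is differentiable at $z^*$, and $\mathcal H=-2\nabla^2\Lambda(z^*)$ is positive definite. The matrix $\Sigma$ defined below is nonzero.

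Put $f^\infty=\Lambda(z^*)$. At $z^*$ the minimizer in (3) has $\mathbb Eb=\mathbb Ed=0$, so $f^\infty$ is the value of the relaxation. Moreover,

$$
\Lambda(z^*+z)=f^\infty-\tfrac14z^T\mathcal Hz+o(|z|^2),\qquad \nabla\Lambda(z^*+z)=-\tfrac12\mathcal Hz+o(|z|). \tag{4}
$$

Let $H$ be the $\theta\theta$ block of $\mathcal H$. Let $\tilde b$ be the sum over one frame of the increments $b$ chosen at $z^*$, and set

$$
\Sigma=\mathbb E[\tilde b\tilde b^T]/\bar L .
$$

Thus $\Sigma$ measures how the energy states wander, and $H$ measures how cheaply they can be steered.

*Lemma 1:* 1) Under C1–C3, $H_{ik}\le0$ for $i\ne k$.

2) If the states are also i.i.d., all entries of $\Sigma$ are nonnegative.

3) Assume C1 and i.i.d. states, with $g$ atomless conditionally on the rest of the state. Suppose that $\Lambda$ has a maximizer with $J^*>0$. Suppose also that, at this maximizer, each unit has $0<x_i<r_i$ while the external source is in use, with positive probability. Then C3 holds.

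*Proof:* See Appendix A. ■

### B. The Fleet Constant

For $\xi\in\mathbb R_+^N$ and $\Xi=\operatorname{diag}(\xi)$, let

$$
P(\xi)=H^{-1/2}\big(H^{1/2}\Xi^2H^{1/2}\big)^{1/2}H^{-1/2},\qquad F(\xi)=\operatorname{tr}\big(\Sigma P(\xi)\big).
$$

Then $PHP=\Xi^2$. For $\xi>0$, simultaneous diagonalization gives

$$
P(\xi)=\frac2\pi\int_0^\infty(\Xi^{-2}+\tau^2H)^{-1}d\tau. \tag{5}
$$

The *fleet constant* is

$$
\boxed{\ \Gamma=\max_{\xi\ge0}\Big\{F(\xi)-\sum_i\xi_i^2S_i^2\Big\}.\ } \tag{6}
$$

The matrix square root is operator concave, so (6) is a concave program in the variables $\xi_i^2$. It is the Lagrange dual of steering a Brownian motion with covariance $\Sigma$ by a drift $u$, at cost $\mathbb E|u|_*^2$, subject to $\mathbb Es_i^2\le S_i^2$. Since $F$ is homogeneous of degree one, a maximizer $\xi^\circ$ satisfies

$$
\tfrac12F(\xi^\circ)=\sum_i(\xi_i^\circ S_i)^2=\Gamma>0. \tag{7}
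$$

By Lemma 1, $H^{-1}$ is entrywise nonnegative, so $E=\operatorname{diag}(H^{-1}\mathbf 1)$ has a positive diagonal. Changing the unit of energy separately for each battery replaces $(H,\Sigma,S)$ by $(EHE,E\Sigma E,ES)$ and leaves $\Gamma$ unchanged. In the rest of this section and in Section V we may therefore assume $H\mathbf 1\ge0$. Then $H$ is the Laplacian of an electrical network with a grounded node.

The next two lemmas bound the coupled function $F$ by a sum of one term per battery.

*Lemma 2:* If $\Sigma$ is entrywise nonnegative, then $F$ is concave in $\xi$. Consequently there is $\nu\ge0$ with

$$
F(\xi)\le\sum_i\nu_i\xi_i\quad\forall\xi\ge0,\qquad \sum_i\frac{\nu_i^2}{4S_i^2}=\Gamma .
$$

*Proof:* See Appendix B. ■

*Lemma 3:* For any positive semidefinite $\Sigma\neq0$, there are $\mu_i>0$ with $\sum_i\mu_i\le40\Gamma$ such that, for all $\xi\ge0$ and all $\alpha_i\ge1$,

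$$
F(\xi)\le\sum_i\big(\mu_i\alpha_i^3+64\,\xi_i^2S_i^2/\alpha_i^2\big).
$$

*Proof:* See Appendix C. ■

## V. LYAPUNOV FUNCTION DESIGN

### A. Construction

On the box $\mathcal K=\prod_i(-S_i,S_i)$, define the barrier

$$
Q(s)=\sum_iQ_i(s_i),\qquad Q_i(s_i)=\rho_i\big(\delta(s_i/S_i)^{-m}-1\big).
$$

We use one of two choices.

**(a) $\Sigma$ entrywise nonnegative.** Let $I=\int_0^1(1-u^6)^{-1/2}du=1.2143\ldots$ and $\beta=\sqrt3\,I$. Let $\delta$ solve $\delta''=-\beta^2\delta^5$ with $\delta(0)=1$ and $\delta'(0)=0$. Then $(\delta')^2=I^2(1-\delta^6)$, so $\delta(\pm1)=0$ and $(\delta^{-2})''=2\beta^2\delta^{-4}$. Take $m=2$ and $\rho_i=(64\beta/27)^2\nu_i^2/S_i^2$. Here $\nu$ comes from Lemma 2, increased slightly if necessary so that $\nu>0$ and $\sum_i\nu_i^2/(4S_i^2)\le1.001\Gamma$.

**(b) General $\Sigma$.** Take $\delta(u)=1-u^2$, $m=3$ and $\rho_i=4\cdot10^6\mu_i$. Then $(\delta^{-3})''=(6+42u^2)\delta^{-5}\le48\delta^{-5}$.

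In both cases $\delta$ is even and concave, and $Q_i''$ is positive and increasing in $|s_i|$.

Our Lyapunov function integrates the Moreau envelope [19] of $Q$ over all scales:

$$
h(s)=\int_0^\infty Q_\tau(s)\,d\tau,\qquad Q_\tau(s)=\min_{y\in\mathcal K}\Big\{Q(y)+\frac{|s-y|_*^2}{\tau^2}\Big\}. \tag{8}
$$

The minimizer $y_\tau$ can be read as the state to which energy would be rebalanced at transfer cost $\tau^{-2}|\cdot|_*^2$. Evaluating $\nabla h=\int\nabla Q(y_\tau)d\tau$ requires a one-dimensional integral of solutions of convex programs in $N$ variables. No grid over the state space is needed.

### B. Drift Inequalities

Fix $s$, and put $y_i^*=\sup_\tau|y_{\tau,i}|$ and $\xi_i^*=(Q_i''(y_i^*)/2)^{1/2}$.

*Lemma 4:* The function $h$ is convex and $C^2$ on $\mathcal K$, satisfies $h\ge h(0)=0$, and tends to infinity at the boundary. Moreover,

$$
\tfrac14\nabla h^TH\nabla h\ge\tfrac\pi2Q(s),\qquad \tfrac12\operatorname{tr}(\Sigma\nabla^2h)\le\tfrac\pi2F(\xi^*).
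$$

*Proof:* See Appendix D. ■

Rebalancing can push a battery closer to its limit than it started, and different batteries can be worst off at different scales. The following maximal inequality controls all of them at once.

*Lemma 5:* For either choice of $Q$,

$$
\frac{27}{64}\sum_i\rho_i\,\delta(y_i^*/S_i)^{-m}\le Q(s)+\big(1-(3/4)^{m+1}\big)\sum_i\rho_i .
$$

*Proof:* See Appendix E. ■

*Proposition 1:* Let $G=\frac\pi2Q$. Everywhere on $\mathcal K$,

$$
\tfrac12\operatorname{tr}(\Sigma\nabla^2h)\le\gamma+G,\qquad \tfrac14\nabla h^TH\nabla h\ge G, \tag{9}
$$

where $\gamma=90.5\,\Gamma$ in case (a) and $\gamma=1.8\cdot10^8\,\Gamma$ in case (b).

*Proof:* Write $\delta_i^*=\delta(y_i^*/S_i)$. In case (a), $\xi_i^*=\beta\sqrt{\rho_i}\,(\delta_i^*)^{-2}/S_i$, so Lemma 2 gives

$$
F(\xi^*)\le\frac{27}{64}\sum_i\rho_i(\delta_i^*)^{-2}.
$$

In case (b), $(\xi_i^*S_i)^2\le24\rho_i(\delta_i^*)^{-5}$, so Lemma 3 with $\alpha_i=100/\delta_i^*$ gives

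$$
F(\xi^*)\le(0.25+0.1536)\sum_i\rho_i(\delta_i^*)^{-3}\le\frac{27}{64}\sum_i\rho_i(\delta_i^*)^{-3}.
$$

Lemmas 4 and 5 now yield (9) with the constant $\frac\pi2\big(1-(3/4)^{m+1}\big)\sum_i\rho_i$. In case (a) this is at most $1.001\cdot2\pi\cdot\frac{37\cdot64}{729}\beta^2\Gamma<90.5\,\Gamma$. In case (b) it is at most $\frac\pi2\cdot\frac{175}{256}\cdot1.6\cdot10^8\,\Gamma<1.8\cdot10^8\,\Gamma$. ■

*Remarks on the Sign Condition:* Proposition 1 is false for general positive definite $H$. Let the $N\le5^n$ rows of a matrix $U$ form a $\frac12$-net of the unit sphere in $\mathbb R^n$. Take $S=\mathbf 1$ and $H=\Sigma=UU^T+\varepsilon\,\mathrm{Id}$. Then $F(\xi)$ is the nuclear norm of $\Xi H^{1/2}$, so $\Gamma\le n/4+o(1)$ as $\varepsilon\to0$.

Suppose that some $h$ blows up at the boundary and satisfies (9). Then $u=e^{-h/2}$ vanishes at the boundary and satisfies $-\operatorname{tr}(H\nabla^2u)\le\gamma u$. Hence $\gamma$ is at least the principal Dirichlet eigenvalue of this operator. Each slice $\{v:s+Uv\in\mathcal K\}$ has diameter at most $4$, so this eigenvalue is $\Omega(n^2)$. Thus $\gamma/\Gamma=\Omega(\log N)$.

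For $N=1$, the same eigenvalue argument shows that the constant in Proposition 1 cannot be below $\pi^2$.

## VI. MAIN ALGORITHM AND PERFORMANCE OPTIMALITY

### A. Main Algorithm

Let $B=-H^{-1}\mathcal H_{\theta J}$ and $\zeta=10^{-3}$. Let $M$ and $R$ be the constants chosen in Appendix G, which do not depend on $\kappa$. Define a gain $\omega$ by

$$
\frac1{\omega(u)}=\max\Big\{\kappa^{-1/2},\ \frac{M-u}{(1+\zeta)M}\Big\},
$$

and set $h=\infty$ outside $\mathcal K$.

---

**Algorithm 1:** Real-time power balancing.

**Initialize:** the degradation queue $Z=0\in\mathbb R^N$.

**At the start of each frame:**

1) Put $\sigma=s/\kappa$ and $\vartheta=\omega(h(\sigma))\nabla h(\sigma)/\kappa$. Let $j$ be the projection of $Z/\kappa^3$ onto the centered ball of radius $R/\kappa$.

2) Send each unit its components of $\theta=\theta^*+\vartheta+Bj$ and $J=J^*+j$.

**In each slot:**

3) Find the minimizer in (3) at $(\theta,J)$.

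4) Execute it, unless this slot comes after the first $L_\kappa=\lceil\log^2\kappa\rceil$ slots of the frame, or the action would make $h(s/\kappa)>M+1$. In those cases all units idle.

5) Update $Z\leftarrow Z+d_t+B^Tb_t$, using the executed action.

---

Step 3 has the form of the real-time sub-problem of [1]. It can be solved by broadcasting one price and collecting each unit's response. Steps 1 and 4 require the aggregator to know the energy states.

### B. Optimality Analysis

Let $f^{\rm alg}(\kappa)$ be the long-term cost of Algorithm 1.

*Theorem 1:* Under C1–C3,

$$
\liminf_{\kappa\to\infty}\kappa^2\big(f^{\rm cl}(\kappa)-f^\infty\big)\ge\frac\Gamma4,\qquad
\liminf_{\kappa\to\infty}\kappa^2\big(f^{\rm rt}(\kappa)-f^\infty\big)\ge\Gamma .
$$

*Proof:* See Appendix F. ■

*Theorem 2:* Under C1–C3, Algorithm 1 is feasible for **P1** for all sufficiently large $\kappa$, and

$$
\limsup_{\kappa\to\infty}\kappa^2\big(f^{\rm alg}(\kappa)-f^\infty\big)\le C_*\Gamma .
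$$

Here $C_*=91$ if $\Sigma$ is entrywise nonnegative, in particular if the states are i.i.d. In general, $C_*=2\cdot10^8$.

*Proof:* See Appendix G. ■

Since the gaps scale as $\kappa^{-2}$, a constant factor in cost can be traded for a constant factor in capacity.

*Corollary 1:* Assume C1–C3 and i.i.d. states. For all $\kappa$ above a threshold that depends on the system,

$$
f^{\rm alg}(10\kappa)<f^{\rm rt}(\kappa),\qquad f^{\rm alg}(20\kappa)<f^{\rm cl}(\kappa).
$$

For general regenerative states, both inequalities hold with the factor $3\cdot10^4$.

*Proof:* We have $\Gamma>0$, $91/10^2<1$, $91/20^2<1/4$ and $2\cdot10^8/(3\cdot10^4)^2<1/4$. ■

Only the energy capacities are enlarged in this comparison. The power ratings, efficiencies and degradation budgets are the same on both sides.

## VII. AN EXAMPLE

Consider lossless units, a constant price, and an i.i.d. symmetric atomless imbalance with variance $V_g$. Let $a_0,\dots,a_N>0$ sum to one, and write $a=(a_1,\dots,a_N)$. Take $C(q)=q^2/a_0$, $D_i(x)=x^2$ and $l_i=a_i^2V_g$, with ratings that do not bind. The relaxation assigns $b_i=a_ig$ and has $J_i^*=1/a_i$, and

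$$
H=\operatorname{diag}(a)-aa^T,\qquad \Sigma=V_g\,aa^T .
$$

Suppose first that $S_i$ is proportional to $a_i$. For $\xi_i=ca_i^{-1/2}$, the vector $a$ is an eigenvector of $H\Xi^2$. By (5), $\partial F/\partial(\xi_i^2)$ is then proportional to $a_i^2$, so the maximizer in (6) has this form. Since $F=cV_g(1-a_0)/\sqrt{a_0}$, we obtain

$$
\Gamma=\frac{V_g^2(1-a_0)^3}{4a_0\big(\sum_iS_i\big)^2}.
$$

The fleet has the constant of one large battery, however small its smallest member.

For arbitrary capacities, $H\preceq\operatorname{diag}(a)$ gives $\Gamma\ge V_g^2\sum_ia_i^3/(4S_i^2)$. A unit with a large degradation budget and little capacity therefore imposes a cost that no amount of capacity elsewhere removes.

## VIII. CONCLUSION AND FUTURE WORK

Under C1–C3 and for large batteries, one concave program determines the cost of finite capacity up to an absolute constant. The same program yields a real-time algorithm within an absolute factor of that cost. Neither exact dynamic programming nor foresight is worth more than an absolute factor in energy capacity.

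Several limitations remain. The results are asymptotic, and the capacity at which they take effect may grow with $N$. The guarantee of [1], by contrast, holds at finite capacity and needs neither statistics nor C3. Slack degradation budgets and self-charging deadlines are not covered. Our constants are not claimed to be sharp, and the one for general regenerative states is only of theoretical interest.

## APPENDIX A: PROOF OF LEMMA 1

The minimizer in (3) is described by a clearing price $\lambda$. Unit $i$ minimizes $(p_i+\theta_ie_i-\lambda)x+J_iD_i(x)$ over $[0,r_i]$. The external source minimizes $C(q)-\lambda q$ over its range. These responses are continuous and nondecreasing in $\lambda$, and $\lambda$ makes their sum equal to $|g|$.

1) Raising $\theta_k$ lowers the response curve of unit $k$ in a surplus and raises it in a deficit. Every other $x_i$ therefore weakly rises in a surplus and weakly falls in a deficit. In both cases $b_i$ weakly rises. Hence $H_{ik}=-2\,\partial\,\mathbb Eb_i/\partial\theta_k\le0$.

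2) All nonzero coordinates of $b$ have the sign of $g$.

3) Fix the rest of the state and the sign of $g$. The kinks of the response curves correspond to finitely many values of $|g|$. Away from these values, the implicit function theorem makes the minimizer differentiable at $z^*$. It is also uniformly Lipschitz, so dominated convergence applies.

For a direction $z=(\theta,j)$, put $u_i=\theta_ie_i+j_iD_i'(x_i)$ and $u_0=0$. Differentiating the clearing conditions gives

$$
z^T\mathcal Hz=2\,\mathbb E\min_\lambda\sum_{i=0}^Nk_i(u_i-\lambda)^2 .
$$

Here $k_i=1/(J_i^*D_i'')$ and $k_0=1/C''$ for participants strictly inside their ranges, and $k_i=0$ otherwise.

If this expression vanishes, then $u_i=0$ almost surely on the event that both unit $i$ and the external source are inside their ranges. On that event $x_i$ is strictly increasing in $|g|$, and hence conditionally atomless. Since $D_i'$ is strictly increasing, $j_i=0$ and then $\theta_i=0$. Finally, $\Sigma\ne0$ because $b$ is not identically zero.

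## APPENDIX B: PROOF OF LEMMA 2

The matrix $-H$ generates a killed continuous-time Markov chain $X_u$ on $\{1,\dots,N\}$. Let $T_n(u)$ be the time it spends at $n$ up to time $u$. For $\xi>0$, the Feynman–Kac formula gives

$$
(\Xi^{-2}+\tau^2H)^{-1}_{ik}=\tau^{-2}\int_0^\infty\mathbb E_i\Big[\mathbf 1_{\{X_u=k\}}\exp\Big(-\tau^{-2}\sum_nT_n(u)\xi_n^{-2}\Big)\Big]du .
$$

Since $\int_0^\infty\tau^{-2}e^{-c/\tau^2}d\tau=\sqrt\pi/(2\sqrt c)$, equation (5) becomes

$$
P_{ik}(\xi)=\frac1{\sqrt\pi}\int_0^\infty\mathbb E_i\Big[\mathbf 1_{\{X_u=k\}}\Big(\sum_nT_n(u)\xi_n^{-2}\Big)^{-1/2}\Big]du .
$$

A weighted power mean with exponent $-2$ is concave. Thus every entry of $P$ is concave in $\xi$, and so is $F$ when $\Sigma$ is entrywise nonnegative. Concavity extends to $\xi\ge0$ by continuity.

Put $\nu_i=2S_i^2\xi_i^\circ$. Concavity and the optimality of $\xi^\circ$ give $F(\xi)\le F(\xi^\circ)+\nu\cdot(\xi-\xi^\circ)$. By (7), $F(\xi^\circ)=\nu\cdot\xi^\circ$ and $\sum_i\nu_i^2/(4S_i^2)=\Gamma$.

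## APPENDIX C: PROOF OF LEMMA 3

*Localizing a flow.* We claim that every $u\in\mathbb R^N$ admits numbers $\mu_i(u)\ge0$ with $\sum_i\mu_i(u)\le2|u|_*^2$ and the following property. For each set $E$ of units there is a vector $u^E$ such that

$$
u_i^E=u_i\ \ (i\in E),\qquad |u_i^E|\le|u_i|\ \ (\text{all }i),\qquad |u^E|_*^2\le\sum_{i\in E}\mu_i(u). \tag{10}
$$

By Thomson's principle [20], $|u|_*^2$ is the least energy of a flow with injections $u$ in the grounded network. The optimal flow runs down a potential and so is acyclic. By a fixed rule, decompose it into directed paths from sources to sinks, one of which may be the ground.

Give each path a mass equal to its current times its potential drop. These masses sum to $|u|_*^2$. Let $\mu_i(u)$ be the total mass of the paths with endpoint $i$, and let $u^E$ be the injections of the paths with an endpoint in $E$. On every edge, the current of these paths lies between zero and the original current. Their energy is therefore at most their total mass, which proves (10).

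*A reference solution.* Let $v$ be a finitely valued random vector with $\mathbb Evv^T=\Sigma$. For random scalar functions $\phi$ and vector functions $u$ of $\tau$, define

$$
\|\phi\|^2=\frac2\pi\mathbb E\int_0^\infty\phi^2d\tau,\qquad [\![u]\!]^2=\frac2\pi\mathbb E\int_0^\infty|u|_*^2\frac{d\tau}{\tau^2}.
$$

Replacing $\tau$ by $4^k\tau$ multiplies the first norm by $2^{-k}$ and the second by $2^k$. Minimizing pointwise and using (5) gives

$$
F(\xi)=\min_y\Big\{\sum_i\xi_i^2\|y_i\|^2+[\![v-y]\!]^2\Big\}, \tag{11}
$$

which extends to $\xi\ge0$ by monotone convergence.

Let $y$ be the minimizer at $\xi^\circ$. By (7), $[\![v-y]\!]^2\le2\Gamma$. Now increase $(\xi_i^\circ)^2$ by $\varepsilon$, and let $y^\varepsilon$ be the new minimizer. Then $F$ rises by at least $\varepsilon\|y_i^\varepsilon\|^2$ and, by the optimality of $\xi^\circ$, by at most $\varepsilon S_i^2$. Since $y^\varepsilon\to y$ pointwise, Fatou's lemma gives $\|y_i\|\le S_i$.

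Put $u(\tau)=y(\tau)-y(4\tau)$. Then $\|u_i\|\le\frac32S_i$ and $[\![u]\!]^2\le18\Gamma$. Define

$$
\bar\mu_i=\frac2\pi\mathbb E\int_0^\infty\mu_i(u(\tau))\frac{d\tau}{\tau^2},\qquad\text{so that}\qquad\sum_i\bar\mu_i\le36\Gamma .
$$

*Emptying selected batteries faster.* Let $k_i=\lfloor\log_2\alpha_i\rfloor$ and $E_k=\{i:k_i>k\}$, and define the finite sum

$$
\tilde y(\tau)=y(\tau)-\sum_{k\ge0}u^{E_k}(4^k\tau).
$$

In coordinate $i$, the terms with $k<k_i$ telescope and leave $y_i(4^{k_i}\tau)$. Hence

$$
\|\tilde y_i\|\le2^{-k_i}S_i+\tfrac32S_i\sum_{k\ge k_i}2^{-k}\le8S_i/\alpha_i .
$$

By (10) and the Cauchy–Schwarz inequality,

$$
[\![y-\tilde y]\!]^2\le\Big(\sum_k2^k\Big(\sum_{i\in E_k}\bar\mu_i\Big)^{1/2}\Big)^2\le2\sum_k8^k\sum_{i\in E_k}\bar\mu_i\le\frac27\sum_i\bar\mu_i\alpha_i^3 .
$$

Therefore $[\![v-\tilde y]\!]^2\le4\Gamma+\sum_i\bar\mu_i\alpha_i^3$. Substituting $\tilde y$ into (11) proves the lemma with $\mu_i=\bar\mu_i+4\Gamma/N$.

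## APPENDIX D: PROOF OF LEMMA 4

Let $\varphi_\tau=\nabla Q(y_\tau)$ and $\Xi_\tau^2=\frac12\nabla^2Q(y_\tau)$. The optimality condition in (8) and the implicit function theorem give

$$
s-y_\tau=\tfrac{\tau^2}2H\varphi_\tau,\qquad\nabla Q_\tau=\varphi_\tau,\qquad\nabla^2Q_\tau=2(\Xi_\tau^{-2}+\tau^2H)^{-1}. \tag{12}
$$

Since $Q(y_\tau)\le Q(s)$, the points $y_\tau$ stay in a compact subset of $\mathcal K$, locally uniformly in $s$. Thus $Q_\tau$ and its first two derivatives are $O(\min\{1,\tau^{-2}\})$, locally uniformly. It follows that $h$ is convex and $C^2$, with $h\ge h(0)=0$.

For the behavior at the boundary, note that $Q_i(y_i)\ge c(S_i-|y_i|)^{-2}-\rho_i$ for some $c>0$. Let $\varepsilon=S_i-|s_i|$ and $\tau\ge\varepsilon^2$. Either $S_i-|y_{\tau,i}|\le2\sqrt\tau$ or $|s_i-y_{\tau,i}|\ge\sqrt\tau$. In both cases $Q_\tau(s)\ge c'/\tau-\rho_i$ for some $c'>0$. Integrating over $[\varepsilon^2,1]$ shows that $h\to\infty$ as $\varepsilon\to0$.

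Since $\Xi_\tau\preceq\operatorname{diag}(\xi^*)$, the Hessian bound follows from (12) and (5).

For the gradient bound, convexity gives $(\varphi_\tau-\varphi_u)\cdot(y_\tau-y_u)\ge0$. By (12), this reads

$$
\varphi_\tau^TH\varphi_u\ge\frac{\tau^2\varphi_\tau^TH\varphi_\tau+u^2\varphi_u^TH\varphi_u}{\tau^2+u^2}.
$$

Integrating over $\tau,u>0$ gives

$$
\nabla h^TH\nabla h\ge\pi\int_0^\infty\tau\,\varphi_\tau^TH\varphi_\tau\,d\tau=2\pi Q(s).
$$

The last equality holds because $\partial_\tau Q_\tau=-\frac\tau2\varphi_\tau^TH\varphi_\tau$ and $Q_\tau(s)$ decreases from $Q(s)$ to $0$.

## APPENDIX E: PROOF OF LEMMA 5

The first step is a nonlinear version of Garsia's proof of Hopf's maximal lemma [21]. Fix $\lambda>0$. Let $Y_i(\lambda)=(Q_i')^{-1}(\lambda)$ and $E=\{i:Q_i'(y_i^*)>\lambda\}$, and put

$$
u_i(\tau)=\tfrac{\tau^2}2\big(|\varphi_{\tau,i}|-\lambda\big)_+,\qquad u_i^*=\sup_\tau u_i(\tau).
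$$

The function $\varphi_\tau$ is continuous and bounded, and it tends to zero as $\tau\to\infty$. Hence each supremum is attained, and $u_i^*>0$ exactly when $i\in E$.

Take $i\in E$ and a $\tau$ that attains $u_i^*$. Using $H_{ik}\le0$ for $k\ne i$, $H\mathbf 1\ge0$ and (12), we get

$$
(Hu^*)_i\le(Hu(\tau))_i\le\tfrac{\tau^2}2\sum_kH_{ik}|\varphi_{\tau,k}|\le\operatorname{sgn}(\varphi_{\tau,i})(s_i-y_{\tau,i})\le|s_i|-Y_i(\lambda).
$$

On the other hand, $\sum_{i\in E}(Hu^*)_i=\sum_{k\in E}u_k^*\sum_{i\in E}H_{ik}\ge0$. Therefore $\sum_{i\in E}(|s_i|-Y_i(\lambda))\ge0$. Integrating over $\lambda>0$ yields

$$
\sum_iQ_i'(y_i^*)(y_i^*-|s_i|)\le\sum_iQ_i(y_i^*). \tag{13}
$$

Write $\delta_i=\delta(s_i/S_i)$ and $\delta_i^*=\delta(y_i^*/S_i)$. By the concavity of $\delta$, the $i$-th term on the left of (13) is at least $m\rho_i(\delta_i^*)^{-m-1}(\delta_i-\delta_i^*)$. Thus

$$
m\sum_i\rho_i\delta_i(\delta_i^*)^{-m-1}\le(m+1)\sum_i\rho_i(\delta_i^*)^{-m}-\sum_i\rho_i .
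$$

The weighted arithmetic-geometric mean inequality gives

$$
(m+1)(3/4)^m(\delta_i^*)^{-m}\le m(3/4)^{m+1}\delta_i(\delta_i^*)^{-m-1}+\delta_i^{-m}.
$$

Multiply by $\rho_i$, sum, and combine with the preceding display:

$$
\frac{m+1}4\Big(\frac34\Big)^m\sum_i\rho_i(\delta_i^*)^{-m}\le\sum_i\rho_i\delta_i^{-m}-\Big(\frac34\Big)^{m+1}\sum_i\rho_i .
$$

The coefficient on the left is $27/64$ for both $m=2$ and $m=3$. Since $\sum_i\rho_i\delta_i^{-m}=Q(s)+\sum_i\rho_i$, the lemma follows.

## APPENDIX F: PROOF OF THEOREM 1

Put $c_t=w_t+\theta^*\cdot b_t+J^*\cdot d_t$. The cost of a feasible schedule is at least the lower limit of the averages of $\mathbb Ec_t$. For bounded summands, a sum over $T$ slots and a sum over $\lfloor T/\bar L\rfloor$ frames differ by $O(\sqrt T)$ in expected absolute value. We may therefore work with frames.

Let $s_n$ be the energy state at the start of frame $n$, and let $\bar c_n$ be the sum of $c_t$ over that frame. Let $\ell_n(\vartheta)$ be the sum of $\ell(\theta^*+\vartheta,J^*;A_t)$ over the frame. Its gradient is $O(L)$-Lipschitz and equals $\tilde b_n$ at zero. For any $\vartheta_n$, even one that depends on the future,

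$$
\bar c_n\ge\ell_n(\vartheta_n)-\vartheta_n\cdot(s_{n+1}-s_n). \tag{14}
$$

Suppose that $\bar\vartheta_n$ is independent of frame $n$ and that $\mathbb E|\kappa\bar\vartheta_n|^4=O(1)$. For a fixed matrix $W$, Taylor expansion and (4) give

$$
\mathbb E\,\ell_n(\bar\vartheta_n+\kappa^{-2}W\tilde b_n)=\bar L\Big(f^\infty-\tfrac14\mathbb E\,\bar\vartheta_n^TH\bar\vartheta_n+\kappa^{-2}\operatorname{tr}(W\Sigma)+o(\kappa^{-2})\Big). \tag{15}
$$

Here the remainder in (4), restricted to the $\theta$ directions, is $O(|\vartheta|^2)$ globally. The fourth-moment bound then makes its expectation $o(\kappa^{-2})$.

Fix $\xi>0$, and write $P=P(\xi)$ and $F=F(\xi)$.

*Real-time policies.* Take $\vartheta_n=2\kappa^{-2}P(s_n+\tilde b_n)$ and $\Phi(s)=\kappa^{-2}s^TPs$. The inequality $b^TPb\ge2\tilde b^TPb-\tilde b^TP\tilde b$, applied to $b=s_{n+1}-s_n$, combines with (14) to give

$$
\bar c_n+\Phi(s_{n+1})-\Phi(s_n)\ge\ell_n(\vartheta_n)-\kappa^{-2}\tilde b_n^TP\tilde b_n .
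$$

The state $s_n$ is independent of frame $n$, so (15) applies with $W=2P$. Also,

$$
\tfrac14\bar\vartheta_n^TH\bar\vartheta_n=\kappa^{-4}s_n^T\Xi^2s_n\le\kappa^{-2}\sum_i\xi_i^2S_i^2 .
$$

Since $\Phi$ is bounded, the cost is at least $f^\infty+\kappa^{-2}\big(F-\sum_i\xi_i^2S_i^2-o(1)\big)$. The supremum over $\xi$ gives $\Gamma$.

*Clairvoyant schedules.* Extend the frames to negative indices by independent copies. Define

$$
K(u)=Pe^{-|u|\bar LHP},\qquad\vartheta_n=\kappa^{-2}\sum_{k\in\mathbb Z}K(k/\kappa^2)\,\tilde b_{n-k}.
$$

The kernel $K$ is symmetric and decays exponentially. Using $PHP=\Xi^2$, we find

$$
\int_{\mathbb R}KHK\,du=P/\bar L,\qquad K'\,\Xi^{-2}K'=\bar L^2KHK\quad(u\ne0).
$$

Let $\bar\vartheta_n$ be the sum without its term $k=0$. It is a sum of independent centered vectors, and it satisfies the hypotheses of (15). Convergence of Riemann sums gives

$$
\mathbb E\,\bar\vartheta_n^TH\bar\vartheta_n=\kappa^{-2}(F+o(1)),\qquad\mathbb E\,|\Xi^{-1}(\vartheta_n-\vartheta_{n-1})|^2=\kappa^{-6}\bar L^2(F+o(1)).
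$$

By (15) with $W=P$, we have $\mathbb E\ell_n(\vartheta_n)=\bar L\big(f^\infty+\kappa^{-2}(\frac34F+o(1))\big)$.

Sum the last term of (14) by parts. The boundary terms have bounded expectation, and

$$
|s_n\cdot(\vartheta_n-\vartheta_{n-1})|\le\frac{\bar L}{\kappa^2}\sum_i\xi_i^2S_i^2+\frac{\kappa^4}{4\bar L}|\Xi^{-1}(\vartheta_n-\vartheta_{n-1})|^2 .
$$

The cost is therefore at least $f^\infty+\kappa^{-2}\big(\frac12F-\sum_i\xi_i^2S_i^2-o(1)\big)$. By homogeneity, the supremum over $\xi$ gives $\Gamma/4$.

## APPENDIX G: PROOF OF THEOREM 2

*Choice of constants.* Let $H'\succ0$ be the Schur complement of $H$ in $\mathcal H$. Choose $c_1$ with $\Sigma+\mathrm{Id}\preceq c_1H$. Let $M_0$ be the maximum of $h$ on the compact set $\{G\le4\gamma/\zeta\}$. Choose $M>M_0$ and $R$ so that

$$
\frac M{M-M_0}\le1+\zeta,\qquad\Big(1-\frac{9c_1}M\Big)(1+\zeta)\ge1+\frac\zeta2,\qquad\frac{R^2\lambda_{\min}(H')}8\ge2\gamma+1 .
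$$

Step 4 of the algorithm keeps $s/\kappa$ in the compact set $\{h\le M+1\}\subset\mathcal K$, so the energy limits hold. The Hessian $\nabla^2h$ is uniformly continuous on a compact convex neighborhood of this set.

Consider one frame. Expectations below are conditional on the earlier frames, and all estimates are uniform in $(\sigma,Z)$. Write $z=(\vartheta+Bj,j)$, so that $|z|=O(\kappa^{-1/2})$. Let $\hat b$ be the sum over the frame of the increments planned in Step 3, whether or not they are executed. By (4), the choice of $B$, and the Lipschitz continuity of the minimizer,

$$
z^T\mathcal Hz=\vartheta^TH\vartheta+j^TH'j,\qquad
\mathbb E\hat b=-\tfrac{\bar L}2H\vartheta+o(|z|),\qquad
\mathbb E\hat b\hat b^T=\bar L(\Sigma+o(1)). \tag{16}
$$

We write $\Delta$ for a change over the frame, and $\bar c$ for the frame sum of $c_t$ as in Appendix F.

*Step 1: Drift plus cost.* Let $\chi(u)=\int_0^u\omega$. Let $\Psi$ be the convex function with $\Psi(0)=0$ and $\nabla\Psi(Z)=j$. Its gradient is $\kappa^{-3}$-Lipschitz.

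Suppose first that no slot is skipped, so that $\Delta h=O(L_\kappa/\kappa)$. The function $1/\omega$ is $1/M$-Lipschitz and at least $\kappa^{-1/2}$. Hence $\omega$ changes by a factor $1+o(1)$ over the frame. Since also $\omega'\le\omega^2/M$, Taylor's theorem gives

$$
\Delta\chi(h)\le\vartheta\cdot\hat b+\frac\omega{2\kappa^2}\big(\hat b^T\nabla^2h(\sigma)\hat b+o(1)L^2\big)+\frac2M(\vartheta\cdot\hat b)^2,
$$

where $\omega=\omega(h(\sigma))$. Likewise,

$$
\Delta\Psi\le\sum_tj\cdot(d_t+B^Tb_t)+O(L^2\kappa^{-3}).
$$

The linear terms in these two bounds, added to $\bar c$, equal $\sum_t\ell(z^*+z;A_t)$.

If a slot is skipped, the summed inequality still holds after adding $O(L^2)$. For large $\kappa$, a skip requires either $L>L_\kappa$ or $h(\sigma)>M+\frac12$. By C2, the first event contributes $O(\kappa^{-3})$ in expectation. Let $\mathbb I$ be the indicator of the second event. Taking expectations and using (4), (16) and (9), we obtain

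$$
\frac1{\bar L}\mathbb E[\bar c+\Delta\chi(h)+\Delta\Psi]\le f^\infty+\frac\omega{\kappa^2}\Big[\gamma+o(1)+G-\Big(1-\frac{9c_1}M\Big)\omega G\Big]-\frac{j^TH'j}8+O(\mathbb I).
$$

Since $\omega\ge1+\zeta$, the bracket is at most $\gamma+o(1)-\zeta G/2$. This is negative when $G>4\gamma/\zeta$. Otherwise $h(\sigma)\le M_0$, and then $\omega\le(1+\zeta)^2$. Thus the term containing the bracket is always at most $\kappa^{-2}\big((1+\zeta)^2\gamma+o(1)\big)$.

*Step 2: The outer layer.* Suppose that $h(\sigma)\ge M$. Then $\omega=\sqrt\kappa$, and $\nabla h^TH\nabla h$ is bounded away from zero.

A planned step $b_t$ that is skipped because of the limit $M+1$ would have increased $h$. It therefore satisfies $\nabla h(\sigma)\cdot b_t\ge-O(L/\kappa)$. Consequently, on $\{L\le L_\kappa\}$,

$$
\Delta h\le\nabla h(\sigma)\cdot\hat b/\kappa+O(L^2/\kappa^2).
$$

By (16) and C2, there are $c_2,c_3>0$ such that $\mathbb E\Delta h\le-c_2\kappa^{-3/2}$ and $\mathbb E(\Delta h)^2\le c_3\kappa^{-2}$.

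Put $\epsilon=c_2/(2c_3)$ and $Y=\exp\big(\epsilon\sqrt\kappa\,(h(s/\kappa)-M)\big)$. In every frame, $\sqrt\kappa\,|\Delta h|=o(1)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E\Delta Y\le-c_4Y/\kappa$ for some $c_4>0$.

If instead $h(\sigma)<M$, then $Y\le2$ at the end of the frame. In all cases, therefore,

$$
\mathbb E\Delta Y\le2-c_4Y/\kappa .
$$

When $\mathbb I=1$, we have $Y\ge e^{\epsilon\sqrt\kappa/2}$, so the drift of $\kappa^{-3}Y$ absorbs the term $O(\mathbb I)$. Hence $\Phi=\chi(h)+\Psi+\kappa^{-3}Y\ge0$ satisfies

$$
\frac1{\bar L}\mathbb E[\bar c+\Delta\Phi]\le f^\infty+\frac{(1+\zeta)^2\gamma+o(1)}{\kappa^2}-\frac{j^TH'j}8. \tag{17}
$$

*Step 3: Degradation and cost.* Fix a large $\kappa$. Since $c_t\ge\ell(z^*;A_t)$, we have $\mathbb E\bar c\ge\bar Lf^\infty$. By (17) and the choice of $R$, $\mathbb E\Delta\Phi<0$ whenever $|Z|\ge R\kappa^2$. On the remaining states $\Phi$ is bounded. Its increments have bounded second moments, so the expected increment of $\Phi^2$ is bounded above by a constant.

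After $n$ frames, the unconditional mean of $\Phi^2$ is thus $O(n)$. Since $\Psi$ grows linearly at infinity, $\mathbb E|Z|=O(\sqrt n)$. The sums of $b_t$ are bounded, so the averages of $\mathbb Ed_t$ tend to zero. The degradation constraints therefore hold, and $w_t$ and $c_t$ have the same long-term average.

Summing (17) over frames now gives

$$
f^{\rm alg}(\kappa)\le f^\infty+\kappa^{-2}\big((1+\zeta)^2\gamma+o(1)\big).
$$

The values of $\gamma$ in Proposition 1 complete the proof.
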